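# A Short Proof of the Gradient Bias Bound for Adaptive Barrier Smoothing

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive Barrier Smoothing (ABS), due to Zhang, Jin and Wang (2023), softens contact dynamics with a central-path parameter that depends on the distance to contact. Its main guarantee bounds the difference between the gradients of the softened and the exact single-contact model. The published argument passes through randomized smoothing, a regression problem, and an estimate with Gaussian quantiles. We replace all three steps by one tangent-line inequality. The new proof uses only two properties of the contact force, both asserted in the original argument, and it removes the residual term from the bound. Some correction of the original statement is unavoidable, since the printed formula for the parameter lacks these properties and can violate the bound. For the corrected formula we verify both properties and compute the bias exactly. We also record short proofs of the accompanying convergence and variance bounds.

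## 1. Introduction

A differentiable simulator lets one train a control policy by backpropagating the reward through the dynamics, an approach known as First-Order Policy Gradient (FOPG). With hard contact, the derivative of the dynamics jumps whenever a contact is made or broken. Smoothing the contact law removes the jump (Suh et al., 2022; Pang et al., 2022), at the price of a biased derivative.

To limit this bias, Zhang et al. (2023) introduced *Adaptive Barrier Smoothing* (ABS), which concentrates the smoothing near contact. Their main guarantee for the method, Theorem 5.4, bounds the bias of the model gradient for a single contact. Its proof first identifies barrier smoothing with Gaussian averaging, and then characterizes the average as a best affine fit. It next finds a perturbation between two Gaussian quantiles at which the residual of the fit is small, and finally compares difference quotients at that perturbation.

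In this work, we show that none of these steps is needed. The exact contact force has two slopes, $-1/F$ and $0$. A convex function that stays within bounded distance of it has all its slopes between these two values, because any other tangent line would eventually rise too far above the exact force. The smoothed and exact slopes therefore differ by at most $1/F$. This gives the first term of the published bound, and the second term can be deleted. The confinement of slopes is a classical feature of smoothing functions (Chen & Mangasarian, 1996). Our contribution is the observation that it yields the whole theorem.

The formula that Zhang et al. print for their parameter has errors of sign and scale, and with its constants unrestricted the literal statement is false. We therefore prove the bound for *every* parameter with the two relevant properties they attribute to theirs, so that the result does not depend on a particular repair. We then verify these properties for the intended Gaussian parameter. Finally, we treat the derivative taken with the parameter held fixed, for which the printed formula can be kept unchanged.

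## 2. Background

### 2.1. Softened Linear Complementarity Systems

We use the single-contact setting of the original theorem. For a state $x$ and an action $u$, let $z=Dx+Eu+d\in\mathbb R$. Given $F>0$ and a central-path parameter $\mu\ge0$, the contact force $\lambda=S_\mu(z)$ solves

$$\lambda(z+F\lambda)=\mu,\qquad \lambda\ge0,\qquad z+F\lambda\ge0. \tag{2.1}$$

The next state is $f_\mu(x,u)=Ax+Bu+CS_\mu(z)+c$, where $C$ is a column vector and $D,E$ are row vectors.

The two inequalities in (2.1) say that $\lambda\ge\max\{0,-z/F\}$. On this half-line, $\lambda(z+F\lambda)$ increases strictly from $0$ to $\infty$. The solution is thus unique, and

$$S_\mu(z)=\frac{\sqrt{z^2+4F\mu}-z}{2F},\qquad S_0(z)=\max\{0,-z/F\}. \tag{2.2}$$

ABS lets $\mu=\mu(z)$ vary with $z$. We write $\kappa(z)=S_{\mu(z)}(z)$ for the resulting force. By uniqueness, a function $\kappa$ arises in this way exactly when $\kappa\ge S_0$, and its parameter is then $\mu=\kappa\cdot(z+F\kappa)$.

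### 2.2. Model Gradients

If the force has slope $p$ at $z$, the Jacobian of the model in $(x,u)$ is $[A\;\;B]+p\,C[D\;\;E]$. Since $C[D\;\;E]$ is an outer product,

$$\big\|\nabla f_0-\nabla f_{\mu(z)}\big\|_2=\Gamma\,\big|S_0'(z)-\kappa'(z)\big|, \tag{2.3}$$

where

$$\Gamma=\|C\|_F\sqrt{\|D\|_F^2+\|E\|_F^2}\;\le\;\|C\|_F\big(\|D\|_F+\|E\|_F\big).$$

The slope $S_0'(z)$ is $-1/F$ for $z<0$ and $0$ for $z>0$. At $z=0$, we allow it to be any subgradient, that is, any number in $[-1/F,0]$.

### 2.3. The Published Bound

Zhang et al. (2023, Theorem 5.4) state that

$$\big\|\nabla f_0-\nabla f_{\mu(z)}\big\|_2\le\|C\|_F\big(\|D\|_F+\|E\|_F\big)\Big(\frac1F+\frac{12\delta+\varsigma}{\sigma\mathcal Q(2/3)}\Big). \tag{2.4}$$

Here $\sigma>0$ is the smoothing scale, $\mathcal Q(2/3)>0$ is a standard normal quantile, and $\delta\ge0$ is the least mean absolute residual of an affine fit to $S_0$ under Gaussian perturbations of $z$. Their parameter is $\mu=k\cdot(z+Fk)$, where the intended force $k$ and the constant $\varsigma$ are printed as

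$$k(z)=z\operatorname{erf}(z,\sigma)+\frac{e^{-z^2/(2\sigma)}}{\sqrt\pi}+c_1z+c_2,\qquad \varsigma=\frac1{\sqrt\pi}+c_2. \tag{2.5}$$

In this formula, $\operatorname{erf}$ denotes an upper Gaussian tail integral and $c_1,c_2$ are tunable constants.

## 3. Gradient Bias of Adaptive Barrier Smoothing

### 3.1. Bias from Convexity

We begin with the two properties on which the bound depends. All proofs appear in Appendix A.

**Assumption 3.1** (Convex Force with Bounded Error)**.** The force $\kappa$ is differentiable and convex on $\mathbb R$, and $|\kappa-S_0|\le\varsigma$ on $\mathbb R$ for a constant $\varsigma$.

This asks no more than the original argument uses. Zhang et al. assert in their Appendix A.7 that $\kappa''$ is a Gaussian density, which implies convexity. They invoke $|\kappa-S_0|\le\varsigma$ in their Appendix A.8.

**Theorem 3.2** (Bias of ABS without the Residual Term)**.** Under Assumption 3.1, at every $(x,u)$,

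$$\big\|\nabla f_0-\nabla f_{\mu(z)}\big\|_2\;\le\;\frac{\Gamma}{F}\;\le\;\frac{\|C\|_F\big(\|D\|_F+\|E\|_F\big)}{F}. \tag{3.1}$$

In particular, (2.4) holds.

Theorem 3.2 says that the bias never exceeds the jump in the exact Jacobian between the two contact modes. The smoothing scale, the quality of the affine fit, and the size of $\varsigma$ do not enter.

### 3.2. The Gaussian Parameter

We next turn to the specific parameter of Zhang et al. The following proposition shows that (2.5) has to be corrected before any proof can succeed.

**Proposition 3.3** (Failure of the Printed Formula)**.** No choice of $c_1,c_2$ makes $k$ in (2.5) a solution of (2.1) for all $z$. Moreover, if $\Gamma>0$, $c_2=0$, and $c_1$ is large, then the model with $\mu=k\cdot(z+Fk)$ is well defined near $z=1$ and violates (2.4) at $z=1$.

The intended force is identified in their equation (A.37) as the Gaussian average of $S_0$. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. With standard deviation $\sigma$, this average is

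$$G(z)=\frac1F\int_{-\infty}^{-z/\sigma}(-z-\sigma y)\varphi(y)\,\mathrm dy=\frac{\sigma\varphi(z/\sigma)-z\,\Phi(-z/\sigma)}{F}. \tag{3.2}$$

Thus $G$ consists of the first two terms of (2.5), with the sign and scale corrected. We retain the two tunable constants.

**Proposition 3.4** (Exact Bias of the Gaussian Parameter)**.** Let $\kappa(z)=G(z)+c_1z+c_2$ and $\mu=\kappa\cdot(z+F\kappa)$. Then $\kappa$ solves (2.1) for all $z$ if and only if $c_1=0$ and $c_2\ge0$. In that case, Assumption 3.1 holds with $\varsigma=\kappa(0)$, and

$$\big\|\nabla f_0-\nabla f_{\mu(z)}\big\|_2\le\frac{\Gamma}{F}\,\Phi\Big(-\frac{|z|}{\sigma}\Big)\le\frac{\Gamma}{2F}. \tag{3.3}$$

The first inequality is an equality for $z\ne0$.

Hence (2.4) holds for every $\sigma>0$ and every admissible pair of constants. This is true both with $\varsigma=\kappa(0)$ and with the printed value $1/\sqrt\pi+c_2$, since each is nonnegative.

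### 3.3. Differentiating at a Fixed Parameter

So far, the derivative has included the dependence of $\mu$ on $z$, as in the original proof. A solver that stops at some parameter value and then differentiates (2.1) implicitly, as in Algorithm 1 of Zhang et al., treats that value as a constant. The bound also holds under this reading.

**Proposition 3.5** (Bias at a Fixed Parameter)**.** If the derivative is taken with $\mu>0$ held fixed, then

$$\big\|\nabla f_0-\nabla f_\mu\big\|_2\le\frac{\Gamma}{2F}\Big(1-\frac{|z|}{\sqrt{z^2+4F\mu}}\Big)\le\frac{\Gamma}{2F}. \tag{3.4}$$

The first inequality is an equality for $z\neq0$.

Here the rule that selects $\mu$ is arbitrary. For this derivative, (2.4) therefore holds even with the uncorrected formula (2.5), wherever $\mu(z)>0$ and provided $\varsigma\ge0$.

**Discussion on Adaptivity.** The right-hand side of (2.4) is at least $\Gamma/F$ even far from contact, so it does not reveal the benefit of adapting $\mu$. The exact formulas do. As $|z|\to\infty$, the bias for a constant parameter is asymptotic to $\Gamma\mu/z^2$ by (3.4), whereas the bias in (3.3) has a Gaussian tail.

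## 4. First-Order Policy Gradient

Zhang et al. accompany the bias theorem with general bounds on the convergence and variance of FOPG. Both follow quickly from known arguments, which we include without claiming novelty. Section 3 does not depend on them.

Let $u_t=\pi_\theta(x_t,\xi)$ and $x_{t+1}=f(x_t,u_t)$, where the law of the initial state and the noise $\xi$ does not depend on $\theta$. The estimator $g_n$ averages the total derivative of $\sum_{t=0}^{H-1}r(x_t,u_t)$ at $\theta_n$ over $M$ independent rollouts, and the update is $\theta_{n+1}=\theta_n+\eta g_n$. For the true objective $\mathcal J$, define

$$b_n=\big\|\nabla\mathcal J(\theta_n)-\mathbb E[g_n\mid\theta_n]\big\|_2,\qquad v_n=\mathbb E\Big[\big\|g_n-\mathbb E[g_n\mid\theta_n]\big\|_2^2\,\Big|\,\theta_n\Big].$$

We assume that $f$, $\pi$, and $r$ are differentiable along almost every rollout, and that the expectations below are finite.

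### 4.1. Convergence

**Theorem 4.1** (Convergence with Biased Gradients)**.** If $\nabla\mathcal J$ is $L$-Lipschitz and $0<\eta\le1/L$, then

$$\frac1N\sum_{n=0}^{N-1}\mathbb E\|\nabla\mathcal J(\theta_n)\|_2^2\le\frac{2\,\mathbb E[\mathcal J(\theta_N)-\mathcal J(\theta_0)]}{\eta N}+\frac1N\sum_{n=0}^{N-1}\mathbb E[b_n^2+v_n].$$

Zhang et al. take $\eta=N^{-1/2}$ and $N\ge4L^2$, so that $2/(1-L\eta)\in[2,4]$. Multiplying the nonnegative right-hand side by this factor gives their Theorem 4.2, with two of its nonnegative terms removed. Their initial value $\theta_1$ should read $\theta_0$, as their sum starts at $n=0$.

### 4.2. Gradient Variance

**Theorem 4.2** (Variance from Closed-Loop Growth)**.** Suppose that $f$ and $r$ are $L_f$- and $L_r$-Lipschitz in the Euclidean norm, and that $\pi$ is $L_\pi$-Lipschitz in $x$ and $L_\theta$-Lipschitz in $\theta$. Let $\rho\ge\max\{1,L_f\}$ be a uniform bound on $\|\partial_xf+\partial_uf\,\partial_x\pi\|_2$. Then

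$$v_n\le L_r^2L_\theta^2(1+L_\pi)^2\,H^4\rho^{2H-2}/M.$$

Put $\Lambda=\max\{1,L_f\}\max\{1,L_\pi\}$. Theorem 4.4 of Zhang et al. states that $v_n=O(H^4\Lambda^{4H}/M)$. Their step (A.14) uses a closed-loop bound that permits $\rho=\Lambda$. Whenever that step is valid, the theorem above improves their exponent from $4H$ to $2H$.

In general, the Lipschitz assumptions bound the closed-loop Jacobian only by $L_f\sqrt{1+L_\pi^2}\le\sqrt2\Lambda$. The choice $\rho=\sqrt2\Lambda$ is therefore always allowed, and it recovers the published rate when $\Lambda\ge\sqrt2$. Some restriction is necessary, as Appendix A.6 gives a counterexample to that rate with $\Lambda=1$.

## 5. Related Work

**Smoothing Functions.** Chen & Mangasarian (1996) approximate $\max\{0,z\}$ by integrating a probability density twice, which gives convex functions with slopes in $[0,1]$. Up to reflection and scaling, both $G$ and $S_\mu$ with $\mu>0$ belong to this class, the latter being the Chen–Harker–Kanzow–Smale function. Their derivatives are well known. The control of the slopes of a convex function by its growth at infinity is also standard (Rockafellar, 1970).

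**Barrier-Smoothed Models.** The bias theorem and the ABS method are due to Zhang et al. (2023), whose argument is the only earlier one we know. It builds on Pang et al. (2022), who relate barrier and randomized smoothing and characterize Gaussian smoothing by least squares. Zhang et al. apply that characterization to an absolute residual instead of a squared one, a step our proof avoids. For model predictive control, Pfrommer et al. (2024) express the Jacobian of a barrier-smoothed solution as a convex combination of active-set Jacobians. This is a multidimensional counterpart, at a fixed parameter, of the slope confinement used here. Li & Chou (2026) bound the error that barrier smoothing causes in the next state.

**Policy Gradient Analysis.** Our proof of Theorem 4.1 is the usual argument for biased stochastic gradients (Ajalloeian & Stich, 2020). The proof of Theorem 4.2 bounds the variance through a uniform bound on each sampled gradient. Westenbroek et al. (2023) use the same method and obtain the same dependence on the horizon.

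## 6. Conclusion

The gradient bias bound for ABS follows from one tangent-line inequality, which places the exact and smoothed slopes in an interval of length $1/F$. This argument removes the residual term and applies to every differentiable convex force with bounded error. For the corrected Gaussian parameter, the bias is an explicit Gaussian tail. Like the original theorem, these results concern the one-step Jacobian of a single frictionless contact. Adaptive parameters for several coupled contacts are a natural next case.

## A. Proofs

### A.1. Proof of Theorem 3.2

*Proof.* Fix $z$. By Assumption 3.1, for every $w\neq0$,

$$\kappa(z)+w\,\kappa'(z)\le\kappa(z+w)\le S_0(z+w)+\varsigma.$$

Divide by $|w|$. Letting $w\to+\infty$ gives $\kappa'(z)\le0$, and letting $w\to-\infty$ gives $-\kappa'(z)\le1/F$. Thus $\kappa'(z)$ and $S_0'(z)$ both lie in $[-1/F,0]$, and (2.3) yields (3.1). Since $\delta,\varsigma\ge0$, (2.4) follows. □

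### A.2. Proof of Proposition 3.3

*Proof.* The tail integral in (2.5) tends to $0$ as $z\to+\infty$ and to some $m>0$ as $z\to-\infty$. The corresponding limits of $k(z)/z$ are $c_1$ and $m+c_1$. If $k\ge S_0$ everywhere, then $c_1\ge0$ and $m+c_1\le-1/F$, which is impossible.

Now let $c_2=0$. For large $c_1$, we have $k>0=S_0$ near $z=1$, so the force equals $k$ there. By (2.3), the bias at $z=1$ is $\Gamma|k'(1)|$, which tends to infinity with $c_1$. The right-hand side of (2.4) does not depend on $c_1$. □

### A.3. Proof of Proposition 3.4

*Proof.* Using $\varphi'(y)=-y\varphi(y)$ and $\Phi(y)+\Phi(-y)=1$ in (3.2), we obtain

$$G'(z)=-\Phi(-z/\sigma)/F,\qquad G(z)-S_0(z)=G(|z|). \tag{A.1}$$

Hence $G$ is convex and decreasing, and by (3.2) it tends to $0$ as $z\to+\infty$. It follows that

$$\kappa(z)-S_0(z)=G(|z|)+c_1z+c_2$$

is nonnegative for all $z$ exactly when $c_1=0$ and $c_2\ge0$. In that case its maximum is $G(0)+c_2=\kappa(0)$, which verifies Assumption 3.1.

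For $z\ne0$, (A.1) gives $|\kappa'(z)-S_0'(z)|=\Phi(-|z|/\sigma)/F$. At $z=0$, the slope $\kappa'(0)=-1/(2F)$ is within $1/(2F)$ of every subgradient of $S_0$. Now apply (2.3). □

### A.4. Proof of Proposition 3.5

*Proof.* Differentiating (2.2) at fixed $\mu>0$ gives

$$S_\mu'(z)=\frac1{2F}\Big(\frac{z}{\sqrt{z^2+4F\mu}}-1\Big).$$

For $z\ne0$, subtract $S_0'(z)=(\operatorname{sign}z-1)/(2F)$ and apply (2.3). At $z=0$, the slope $S_\mu'(0)=-1/(2F)$ is again the midpoint of $[-1/F,0]$. □

### A.5. Proof of Theorem 4.1

*Proof.* Write $a_n=\nabla\mathcal J(\theta_n)$. Smoothness and $L\eta\le1$ give

$$\mathcal J(\theta_{n+1})-\mathcal J(\theta_n)\ge\eta\,a_n^\top g_n-\frac\eta2\|g_n\|_2^2=\frac\eta2\Big(\|a_n\|_2^2-\|a_n-g_n\|_2^2\Big).$$

Conditionally on $\theta_n$, the mean of $\|a_n-g_n\|_2^2$ is $b_n^2+v_n$. Take expectations, sum over $0\le n<N$, and divide by $\eta N/2$. □

### A.6. Proof of Theorem 4.2

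*Proof.* Let $X_t=\mathrm dx_t/\mathrm d\theta$, so that $X_0=0$. The chain rule gives $\|X_{t+1}\|_2\le\rho\|X_t\|_2+L_fL_\theta$, and induction yields $\|X_t\|_2\le tL_\theta\rho^t$. For $t<H$, it follows that

$$\Big\|\frac{\mathrm d\,r(x_t,u_t)}{\mathrm d\theta}\Big\|_2\le L_r\big((1+L_\pi)\|X_t\|_2+L_\theta\big)\le L_rL_\theta(1+L_\pi)H\rho^{H-1}.$$

The gradient of one rollout therefore has norm at most $R=L_rL_\theta(1+L_\pi)H^2\rho^{H-1}$, and hence variance at most $R^2$. Averaging $M$ independent rollouts divides the variance by $M$. □

**Counterexample with $\Lambda=1$.** Take $f(x,u)=(x+u)/\sqrt2$, $\pi_\theta(x)=x+\theta$, and $r(x,u)=|x|$, with $x_0$ uniform on $\{-1,1\}$. All four Lipschitz constants equal $1$. At $\theta=0$, we have $x_t=2^{t/2}x_0$ and $X_{t+1}=\sqrt2X_t+1/\sqrt2$, so $X_t$ is deterministic and $X_t\ge2^{(t-2)/2}$ for $t\ge1$. The gradient of one rollout is $x_0\sum_{t<H}X_t$, which has mean zero. For $H\ge2$, the variance of the estimator is thus at least $2^{H-3}/M$, which is not $O(H^4/M)$.
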